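# The Cost of Imposing Independence on Diffusion Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence assumptions make high-dimensional diffusion maps easier to estimate, but they are rarely true. The known bound on their cost is a Kullback–Leibler divergence, which can grow linearly with the dimension $d$. We show that the cost is governed by an operator norm.

Let $p$ be a smooth positive density on the $d$-dimensional torus. Assume that its Langevin generator has a gap after the $m$-th eigenvalue and that the first $m$ eigenfunctions have bounded fourth moments. We compare $p$ with models whose $s$-smooth factors involve at most $r$ variables ($r,s\ge2$) and sit on an unknown graph of polynomial growth. Let $\eta(p)$ be the operator norm of the matrix of sup-norms of the second derivatives of the part of $\log p$ that the best such model ignores. The ignored dependence may be dense and of any order.

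From $n$ samples, one estimator recovers the first $m$ eigenpairs with error $\eta(p)+n^{-(s+1)/(2s+r)}$, up to a power of $\log(nd)$. For suitable class constants and $d\ge C\log n$, both terms are minimax optimal up to such factors. The estimator is not computationally efficient.

## 1 Introduction

A diffusion map represents data by the slowest eigenfunctions of a diffusion adapted to their distribution [6]. Estimating these eigenfunctions suffers from the curse of dimensionality. Amizadeh, Valizadegan and Hauskrecht [1] proposed to treat small groups of variables as independent, even when they are not, and to balance the resulting bias against a smaller estimation error. Their central question was how large this bias is. They bounded its square by $D_{KL}(p\|q)$, where $q$ is the factorized approximation of $p$.

That divergence adds up the violations of independence over all variables, so it is least informative when factorization is most needed. Consider

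$$p(x)=p^0(x)\prod_{j=2}^d\Big(1+\eta\cos\Big(x_j-\sum_{i<j}\frac{\sin x_i}{(j-i)^2}\Big)\Big),\tag{1}$$

where $p^0$ has $m$ clusters along $x_1$ and is uniform in the other variables. This density has interactions of every order, and $D_{KL}(p\|p^0)$ is of order $\eta^2d$. A divergence bound therefore needs $\eta\ll d^{-1/2}$. Our results show that the leading eigenspaces of $p$ and $p^0$ are within angle $\eta\cdot\mathrm{polylog}(d/\eta)$ in $L^2(p)$.

The aim of this paper is to determine the trade-off in general. We consider smooth densities on the torus with an eigengap and a fourth-moment bound on the leading eigenfunctions. The imposed structure may be a partition into blocks of size at most $r$. It may also be a graphical model with factors of size at most $r$ on a graph of polynomial growth, such as a chain or a grid. We prove that

$$\text{error}\ \le\ \mathrm{polylog}(nd)\,\big(\eta(p)+n^{-(s+1)/(2s+r)}\big)$$

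for an estimator that knows neither the graph nor $\eta(p)$ (Theorem 2). For suitable class constants and $d\ge C\log n$, no estimator improves either term by more than logarithmic factors (Theorem 3). In this sense, imposing a false structure and paying its bias is an optimal strategy.

The main step is a perturbation theorem for eigenspaces of two densities that may be almost mutually singular (Theorem 1). The retained interactions can have any fixed strength. We assume no convexity, no decay of correlations and no lower bound on the first nonzero eigenvalue.

## 2 Related Work

**Spectral estimation.** Without structure, García Trillos, Li and Venkatraman [9] found the minimax rate $n^{-2/(d+4)}$ for eigenpairs in $H^1$. Chaubet and Divol [5] found the $L^2$ rate $n^{-(s+1)/(2s+d)}$ for eigenspaces when $d\ge3$. The gain of one derivative through a negative-order norm is their idea. Both works fix $d$. Product structure was used in [1, 8, 22].

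**Structured approximation.** Graphical models reduce the complexity of density estimation [18]. Lacker, Mukherjee and Yeung [13] bound the divergence of mean-field approximations under strong log-concavity. Cui, Liu and Tong [7] bound errors in low-dimensional marginals, independently of $d$, under a locality condition on a Stein equation. Neither result concerns eigenfunctions.

**Stability under a gap.** Koehler, Lee and Vuong [12] use a gap after the $m$-th eigenvalue to analyze sampling with an estimated score, whose error is summed over all coordinates. The closest result in spirit is that of Yin and Lucas [21]. They show that the low-energy space of a gapped quantum lattice system remains nearly invariant under extensive local perturbations, after a quasi-local rotation. Our perturbations are nonlocal, and our approximating space must be computable without knowing the perturbation.

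**Tools.** We use the heat-flow transport of Otto–Villani and Kim–Milman [16, 11] and the comparison of spectra through Lipschitz maps [14]. We also use Bakry–Émery estimates [3], finite speed of propagation and Dobrushin-type matrices [10], and the evolution of relative Fisher information [20]. The reweighting in Lemma 4 is a nonparametric form of interaction screening [19]. The normalization in (4) is that of Ng, Jordan and Weiss [15].

## 3 Diffusion Framework

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities are positive and taken with respect to the uniform probability on $\mathbb T^d$. All potentials are infinitely differentiable, but only the stated bounds enter our constants. For $p\propto e^{-V_p}$, put

$$L_p=-\Delta+\nabla V_p\cdot\nabla .$$

This operator is self-adjoint in $L^2(p)$, whose norm we write $\|\cdot\|_p$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $\psi_1=1,\psi_2,\dots$.

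Fix $m\ge2$. Let $\Psi_p=(\psi_1,\dots,\psi_m)^\top$ and $\Lambda_p=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. The diffusion map at time $t$ is $e^{-t\Lambda_p}\Psi_p$, in the normalization $\alpha=1/2$ of [6]. Let $E_p$ be the span of $\psi_1,\dots,\psi_m$, let $P$ be the orthogonal projection onto it, and let $P^\perp=I-P$.

For $0<\gamma\le1\le\ell$, our class of densities is

$$\mathcal G=\Big\{p:\ \lambda_{m+1}-\lambda_m\ge\gamma,\ \ \int|\Psi_p|^4\,dp\le\ell^4\Big\}.$$

The moment condition excludes clusters of vanishing mass. An estimate $(\hat\Psi,\hat\Lambda)$ has loss

$$\mathrm{Loss}=\min\Big\{1,\ \min_{O\in O(m)}\big(\|\hat\Psi-O\Psi_p\|_p+\|\hat\Lambda-O\Lambda_pO^\top\|\big)\Big\}.$$

For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm.

## 4 Diffusion Maps under an Imposed Factorization

### 4.1 The Approximating Models

Fix an integer $r\ge2$, a smoothness $s\ge2$, and constants $b,D,B\ge1$.

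**Definition 1.** *The class $\mathcal M$ consists of the potentials $V=\sum_KV_K(x_K)$, each given with a graph on $\{1,\dots,d\}$, such that:*

- *every ball of radius $\rho\ge1$ has at most $b\rho^D$ vertices;*
- *$V_K=0$ unless $K$ is a nonempty clique with $|K|\le r$;*
- *$V_K$ has mean zero in each of its variables, and $\|V_K\|_{C^s}\le B$.*

Centering only fixes the decomposition. Disjoint cliques give the partitions of [1].

**Definition 2.** *For a function $W$, let $[W]$ be the operator norm of the matrix $(\|\partial_i\partial_jW\|_\infty)_{i,j}$. The defect of $p$ is*

$$\eta(p)=\inf_{V\in\mathcal M}[V_p-V].$$

The quantity $[W]$ is at most the largest row sum of that matrix. So it is small whenever each single variable has little ignored dependence.

Statistical errors in the factors are measured in the weak norm $\|f\|_{-1}=\sup_{0<t\le1}\sqrt t\,\|e^{t\Delta}f\|_\infty$.

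**Definition 3.** *A density $p$ is $\varepsilon$-near $V\in\mathcal M$ if some $V'\in\mathcal M$, possibly with another graph, satisfies $[V_p-V']\le\varepsilon$ and $\max_K\|V_K-V'_K\|_{-1}\le\varepsilon$.*

Constants $c,C$ depend only on $m,r,s,b,D,B$. For $n\ge8$, set

$$\Gamma=\frac{\ell}{\gamma}\log(nd),\qquad\zeta=(nd)^{-m-1},\qquad\tau=\frac2\gamma\log\frac1\zeta,\qquad T=100\tau^2 .$$

We write $x\lesssim y$ for $x\le\Gamma^Cy$, and $\bar t=\min(t,1)$. In Lemmas 1–3, $p$ is $\varepsilon$-near $V$ and $1/n\le\varepsilon\le\Gamma^{-C_0}$, where $C_0$ is a sufficiently large constant.

Our method is to run the diffusion of the model, started from the true density. Let $Q_t=e^{t(\Delta-\nabla V\cdot\nabla)}$. The density at time $t$ is

$$p_t\propto e^{-V+u_t},\qquad u_t=\log Q_te^{V-V_p}.$$

The first lemma shows that the discrepancy $u_t$ keeps small derivatives. It needs no gap.

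**Lemma 1.** *For $0<t\le T$,*

$$\max_i\|\partial_iu_t\|_\infty\lesssim\min(\varepsilon^{1/3},\varepsilon/\bar t),\qquad[u_t]\lesssim\sqrt\varepsilon\,\bar t^{-3/4}.$$

*There is a symmetric set $\mathcal N$ of pairs, independent of $t$ and with $\lesssim1$ pairs in each row, such that the matrix $(\|\partial_i\partial_ku_t\|_\infty\mathbf 1_{(i,k)\notin\mathcal N})$ has norm $\lesssim\varepsilon/\bar t$.*

Let $\Theta_t$ solve $\partial_t\Theta_t=-\nabla u_t(\Theta_t)$ with $\Theta_0=\mathrm{id}$. Since $\partial_tp_t=\mathrm{div}(p_t\nabla u_t)$, this diffeomorphism sends $p$ to $p_t$. Define

$$\mathcal E_t(g,g')=\int\nabla(g\circ\Theta_t^{-1})\cdot\nabla(g'\circ\Theta_t^{-1})\,dp_t ,$$

and write $\mathcal E=\mathcal E_0$ and $\mathcal E_t(g)=\mathcal E_t(g,g)$.

**Lemma 2.** *There is $\delta\lesssim\sqrt\varepsilon$ such that, for $t\le T$,*

$$|(\mathcal E_t-\mathcal E)(g,g')|\le\delta\,\|\nabla g\|_p\|\nabla g'\|_p,\tag{2}$$

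$$|(\mathcal E_t-\mathcal E)(g,g')|\lesssim\varepsilon\,\|(1+L_p)g\|_p\|(1+L_p)g'\|_p.\tag{3}$$

So the evolution nearly preserves the spectrum. Under a gap, it also erases the difference between two starting densities. For a second density $q$, define $q_t$, $u_t^q$ and $\Theta_t^q$ in the same way.

**Lemma 3.** *If $p,q\in\mathcal G$ are both $\varepsilon$-near $V$, then $\int|\nabla\log(p_T/q_T)|^2\,dp_T\lesssim\varepsilon$.*

The proof shows that a function unrelated to $m$ suitable balls of the graph loses almost all its gradient under the diffusion. This plays the role of Lemma 2 of [1], which says that a leading eigenfunction of a product involves few blocks.

### 4.2 Error Analysis

Let $\mathcal F(V,q)$ be the span of the $m$ components of

$$Q_T\Big(\frac{\Psi_q}{|\Psi_q|}\circ(\Theta^q_T)^{-1}\Big).\tag{4}$$

This is well defined because $|\Psi_q|\ge1$, and it does not depend on $p$.

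**Theorem 1 (Approximation error).** *There is $C$ such that the following holds for $1/n\le\varepsilon\le\Gamma^{-C}$. Let $p,q\in\mathcal G$ both be $\varepsilon$-near $V\in\mathcal M$. Then $\mathcal F(V,q)$ has dimension $m$, and every $F\in\mathcal F(V,q)$ satisfies*

$$\|P^\perp F\|_p\le\Gamma^C\varepsilon\,\|F\|_p,\qquad\|\nabla P^\perp F\|_p^2\le\Gamma^C\varepsilon\,\|F\|_p^2 .$$

*If $V_q=V$ and $|\Psi_q|\le\ell$ everywhere, the same holds with $E_q$ in place of $\mathcal F(V,q)$.*

Here $n$ is only a free parameter. The last statement replaces the divergence in Theorem 1 of [1] by $[\log(p/q)]$. The general statement does not require the model $V$ to have a gap, so it can be applied to an estimated model.

### 4.3 Selecting the Factorization

Suppose we observe $n$ independent samples from $p$. Put $h=(\log(nd)/n)^{1/(2s+r)}$.

**Lemma 4.** *There is an estimator $\hat V\in\mathcal M$, using half of the sample, with the following property. If $\eta(p)\le c$ and $h\le c$, then with probability at least $1-1/n$ the density $p$ is $C(\eta(p)+h^{s+1})$-near $\hat V$.*

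**Algorithm 1.**

1. Compute $\hat V$ from the first half of the sample.
2. Choose $q\in\mathcal G$ that is $\varepsilon'$-near $\hat V$, with $\varepsilon'$ within $1/n$ of the infimum of the possible values.
3. Let $F$ be a basis of $\mathcal F(\hat V,q)$. Let $\hat G$ and $\hat H$ be the averages of $(F_jF_k)$ and $(\nabla F_j\cdot\nabla F_k)$ over the second half.
4. Diagonalize $\hat G^{-1/2}\hat H\hat G^{-1/2}=O^\top\hat\Lambda O$, and return $\hat\Lambda$ and $\hat\Psi=O\hat G^{-1/2}F$.

If a step is undefined, return zero.

**Theorem 2 (Total error).** *For all $d$, all $n\ge8$ and every $p\in\mathcal G$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Loss}\le\Big(\frac\ell\gamma\log(nd)\Big)^C\Big(\eta(p)+n^{-(s+1)/(2s+r)}\Big).$$

Four points clarify the scope of this result.

(1) The algorithm uses the constants defining $\mathcal G$ and $\mathcal M$, but neither the graph nor $\eta(p)$.

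(2) When the loss is below one, the diffusion map at time $t$ is recovered up to rotation with error at most $(1+t\sqrt m)\,\mathrm{Loss}$.

(3) The kernel normalization used in [1] leads to the generator of the density proportional to $p^2$. Theorem 1 applies to that density. Theorem 2 concerns $L_p$.

(4) Steps 1 and 2 are searches over function classes. We make no claim about running time.

## 5 Optimality

One might hope to remove the bias $\eta(p)$ by also learning the ignored interactions. This is impossible once the dimension is logarithmic in the sample size.

**Theorem 3 (Lower bound).** *For all $m,r,s\ge2$ there are $B,\gamma,\ell,c,C$ such that, for $b\ge r$, $n\ge C$, $d\ge C\log n$ and $0\le\eta\le1$,*

$$\inf_{(\hat\Psi,\hat\Lambda)}\ \sup_{p\in\mathcal G,\ \eta(p)\le\eta}\mathbb E\,\mathrm{Loss}\ \ge\ c\Big(\frac{\eta}{(\log n)^6}+n^{-(s+1)/(2s+r)}\Big).$$

## 6 Conclusions

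For densities on the torus with an eigengap and bounded fourth moments of the leading eigenfunctions, we have determined the trade-off posed in [1] up to powers of $\log(nd)$. The bias is an operator norm of the ignored dependence, and the estimation error is that of an $r$-dimensional problem. We do not know whether polynomial growth can be relaxed to bounded degree in Theorem 2, or whether its rate can be reached in polynomial time.

## References

[1] S. Amizadeh, H. Valizadegan, M. Hauskrecht. Factorized diffusion map approximation. AISTATS, 2012.

[2] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[4] H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.

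[5] Y. Chaubet, V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.

[6] R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.

[7] T. Cui, S. Liu, X. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771.

[8] R. Fergus, Y. Weiss, A. Torralba. Semi-supervised learning in gigantic image collections. NIPS, 2009.

[9] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

[10] A. Guionnet, B. Zegarlinski. Lectures on logarithmic Sobolev inequalities. *Séminaire de Probabilités XXXVI*, 2003.

[11] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[12] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

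[13] D. Lacker, S. Mukherjee, L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260.

[14] E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectral Theory*, 2018.

[15] A. Ng, M. Jordan, Y. Weiss. On spectral clustering: analysis and an algorithm. NIPS, 2001.

[16] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[18] R. Vandermeulen, W. M. Tai, B. Aragam. Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.

[19] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. NIPS, 2016.

[20] A. Wibisono. Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. 2025.

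[21] C. Yin, A. Lucas. Prethermalization and the local robustness of gapped systems. arXiv:2209.11242.

[22] S. Zhang, A. Moscovich, A. Singer. Product manifold learning. arXiv:2010.09908.

## Appendix: Proofs

### A.1 Preliminaries

Write $g^J$ for the average of $g$ over the variables in $J$. On the circle,

$$\|g-g^{\{j\}}\|_\infty\le\pi\|\partial_jg\|_\infty\le\pi^2\|\partial_j^2g\|_\infty.\tag{5}$$

If $\eta(p)\le1$, then $|\partial_jV_p|\le C$ and $\|\nabla^2V_p\|\le C$. Marginals of $p$ on at most $3rb$ variables are therefore Lipschitz and bounded above and below by constants. Test functions of $x_1$ give $\lambda_{m+1}\le C$. We also use Bochner's identity

$$\|L_pg\|_p^2=\int\big(|\nabla^2g|^2+\langle\nabla^2V_p\nabla g,\nabla g\rangle\big)\,dp.\tag{6}$$

**Lemma 5.** *Let $S_{\sigma,t}$ be the Markov solution operator of $\partial_tf=\Delta f+\beta_t\cdot\nabla f$. Suppose that $\sup_x\|\nabla\beta_t\|$ has integral at most $C$ over each interval of length at most one. Then*

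$$|\nabla S_{\sigma,t}f|^2\le C\,(\overline{t-\sigma})^{-1}S_{\sigma,t}f^2.$$

*Moreover, $|\nabla^2Q_1f|^2\le CQ_1f^2$.*

*Proof.* A solution satisfies $(\partial_t-\Delta-\beta\cdot\nabla)|\nabla f|^2\le2\|\nabla\beta\||\nabla f|^2$. Hence $|\nabla S_{\sigma,t}f|^2\le CS_{\sigma,t}|\nabla f|^2$ when $t-\sigma\le1$. The first claim follows by inserting this in

$$S_{\sigma,t}f^2-(S_{\sigma,t}f)^2=2\int_\sigma^tS_{\sigma',t}|\nabla S_{\sigma,\sigma'}f|^2\,d\sigma'.$$

Apply the first claim to each component of

$$\nabla Q_tf=Q_t\nabla f-\int_0^tQ_{t-\sigma}(\nabla^2V\,\nabla Q_\sigma f)\,d\sigma .$$

This gives $|\nabla^2Q_{1/2}f|^2\le CQ_{1/2}|\nabla f|^2$. Now replace $f$ by $Q_{1/2}f$. ∎

### A.2 Proof of Lemma 1

Write $W=V-V_p=\sum_KW_K+W'$, where $W_K=V_K-V'_K$ and $W'=V'-V_p$. The matrix $\Xi=(\|\partial_i\partial_jW'\|_\infty)$ has norm at most $\varepsilon$.

We have $\|W_K\|_\infty\le\varepsilon t^{-1/2}+Ct$ for $t\le1$. Optimizing in $t$, interpolating with the $C^2$ bound and using heat smoothing gives

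$$\|W_K\|_\infty\le C\varepsilon^{2/3},\qquad\|\nabla e^{t\Delta}W_K\|_\infty\le C\min(\varepsilon^{1/3},\varepsilon/\bar t).\tag{7}$$

Distances refer to the graph of $V$. Let $N_i$ be the ball of radius $R=C_1T$ about $i$, with $C_1$ a large constant. Let $A$ and $A_R$ be the indicator matrices of distance at most $1$ and at most $R$. Let $A_*$ be the indicator matrix of the pairs $(i,k)$ such that some $K$ with $W_K\ne0$ meets both $N_i$ and $N_k$. These matrices are symmetric and have $\lesssim1$ nonzero entries per row.

For a set $J$, let $u(J)=\log Q_te^{W^J}$ and $g(J,i)=u(J)-u(J\cup N_i)$. Each $u(J)$ solves

$$\partial_tu=\Delta u-\nabla V\cdot\nabla u+|\nabla u|^2.\tag{8}$$

Define the nonnegative matrices

$$M_{ik}(t)=\max_J\|\partial_kg(J,i)\|_\infty,\qquad H_{ik}(t)=\max_J\|\partial_i\partial_ku(J)\|_\infty .$$

Let $T'\le T$ be maximal with $\int_0^{T'}\|H\|\le1$. On $[0,T']$, Lemma 5 applies to every drift below. Matrix inequalities are entrywise, and $\mathbf 1$ is the all-ones matrix, so $\|\zeta\mathbf 1\|\le\varepsilon$.

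*Step 1: finite speed of propagation.* Suppose $J\supseteq N_i$, and put $y_k=\partial_ku(J)$. Then

$$\partial_ty_k=\Delta y_k+(2\nabla u(J)-\nabla V)\cdot\nabla y_k-\sum_l(\partial_k\partial_lV)\,y_l .$$

Initially $y_k=0$ for $k\in N_i$, and $|y_k|\le C$ for all $k$. The maximum principle and Gronwall's inequality give

$$\max_ke^{-\min(\mathrm{dist}(i,k),R)}\|y_k\|_\infty\le Ce^{Ct-R}.$$

Duhamel's formula and Lemma 5 give the same bound for $\|\nabla y_i\|_\infty$. For large $C_1$, therefore,

$$\|\partial_iu(J)\|_\infty+\|\nabla\partial_iu(J)\|_\infty\le\zeta\qquad(J\supseteq N_i).\tag{9}$$

The same argument applies to the linear equation. If $f$ does not depend on $x_{N_i}$ and $\max_k\|\partial_kf\|_\infty\le1$, then

$$\|\partial_iQ_tf\|_\infty\le\zeta\qquad(t\le T).\tag{10}$$

*Step 2: short times.* By (8), $g=g(J,i)$ solves the equation of Lemma 5 with drift $\beta=-\nabla V+\nabla u(J)+\nabla u(J\cup N_i)$. Hence

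$$\partial_kg_t=S_{t',t}\,\partial_kg_{t'}+\int_{t'}^tS_{\sigma,t}\Big(\sum_l\partial_lg_\sigma\,\partial_k\beta_l\Big)d\sigma,\qquad|\partial_k\beta_l|\le C(A+H)_{lk}.\tag{11}$$

It follows that $M(t)\le M(0)+C\int_0^tM(A+H)$. By (5) and (7), $M(0)\lesssim\varepsilon^{1/3}A_*+A_R\Xi$. Thus $\|M(t)\|\lesssim\varepsilon^{1/3}$ for $t\le\min(1,T')$.

*Step 3: double differences.* Let $f=g(J,i)-g(J\cup N_k,i)$. By (9), $\partial_kf$ differs from $\partial_kg(J,i)$ by at most $2\zeta$. Combining four copies of (8) gives

$$\partial_tf=\Delta f+(2\nabla u(J)-\nabla f-\nabla V)\cdot\nabla f+2\nabla g(J\cup N_k,i)\cdot\nabla g(J\cup N_i,k).$$

The last term is bounded by $2(MM^\top)_{ik}$.

At time zero, $W_K$ contributes to $f$ only if $K$ meets both balls. Averaging one variable at a time and using (5), the contribution of $W'$ is at most $\pi^2(A_R\Xi A_R)_{ik}$. Lemma 5 now gives

$$M(t)\lesssim\bar t^{-1/2}\big(\varepsilon^{2/3}A_*+A_R\Xi A_R\big)+\int_0^t(\overline{t-\sigma})^{-1/2}M(\sigma)M(\sigma)^\top d\sigma+\zeta\mathbf 1.\tag{12}$$

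There is no term linear in $M$, which is what prevents exponential growth.

As long as $\|M\|$ is at most twice the bound of Step 2, (12) gives $\|M(t)\|\lesssim\varepsilon^{2/3}\bar t^{-1/2}$. For $t\ge1$ this improves the bound of Step 2. By continuity, both bounds hold on $(0,T']$. Their geometric mean is

$$\|M(t)\|\lesssim\sqrt\varepsilon\,\bar t^{-1/4}.$$

Substituting this in (12), the part of $M(t)$ outside the support of $A_*$ has norm $\lesssim\varepsilon\,\bar t^{-1/2}$.

*Step 4: second derivatives.* Take $t'=t-\bar t/2$ in (11) and differentiate in $x_i$. Lemma 5 and (9) give

$$H(t)\le C\bar t^{-1/2}M(t')+C\int_{t'}^t(t-\sigma)^{-1/2}M(\sigma)\big(A+H(\sigma)\big)\,d\sigma+\zeta\mathbf 1.\tag{13}$$

The finite number $Y=\sup_{t\le T'}\bar t^{3/4}\|H(t)\|$ therefore satisfies $Y\lesssim\sqrt\varepsilon(1+Y)$. So $Y\lesssim\sqrt\varepsilon$. Then $\int_0^{T'}\|H\|<1$, which forces $T'=T$.

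Let $\mathcal N$ be the support of $A_*A+AA_*$. Outside $\mathcal N$, the terms of (13) that are linear in $M$ and free of $H$ involve only the part of $M$ outside the support of $A_*$. Also $\|M(\sigma)H(\sigma)\|\lesssim\varepsilon/\bar\sigma$. This gives the bound $\varepsilon/\bar t$ outside $\mathcal N$.

*Step 5: first derivatives.* By (9), $\|\partial_iu(J)\|_\infty\le M_{ii}+\zeta\lesssim\varepsilon^{1/3}$. In particular $|\beta_l|\le C$.

The initial value of $g=g(\emptyset,i)$ is a sum of $\lesssim1$ functions $W_K$ and a function of sup-norm $\lesssim\varepsilon$. We have

$$S_{0,t}W_K=e^{t\Delta}W_K+\int_0^tS_{\sigma,t}(\beta\cdot\nabla e^{\sigma\Delta}W_K)\,d\sigma .$$

The scalar product involves at most $r$ coordinates, so (7) gives $\|g_t\|_\infty\lesssim\varepsilon\,\bar t^{-1/2}$. Lemma 5, applied from time $t-\bar t/2$, and (9) give $\|\partial_iu_t\|_\infty\lesssim\varepsilon/\bar t$. ∎

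### A.3 Proof of Lemma 2

We have $\mathcal E_t(g,g')=\int\langle a_t\nabla g,\nabla g'\rangle\,dp$ with $a_t=(D\Theta_t^\top D\Theta_t)^{-1}$. Put $v=-\int_0^t\nabla u_\sigma(\Theta_\sigma)\,d\sigma$, so that $D\Theta_t=I+Dv$. Lemma 1 and Gronwall's inequality give $\|Dv\|\lesssim\sqrt\varepsilon$, which proves (2). Lemma 1 also gives $\max_j\|v_j\|_\infty\lesssim\varepsilon$.

Up to matrices of norm $\lesssim\varepsilon$,

$$a_t-I=-(Dv+Dv^\top),\qquad Dv=-\int_0^t\nabla^2u_\sigma(\Theta_\sigma)\,d\sigma .$$

The part of the integral outside $\mathcal N$ has norm

$$\lesssim\int_0^T\min(\sqrt\varepsilon\,\bar\sigma^{-3/4},\varepsilon/\bar\sigma)\,d\sigma\lesssim\varepsilon .$$

Restricting a matrix to $\mathcal N$ increases its norm by a factor $\lesssim1$, by the row and column sum bound. So the part of $Dv$ outside $\mathcal N$ also has norm $\lesssim\varepsilon$.

For $(j,k)\in\mathcal N$, integrate by parts:

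$$\int\partial_kv_j\,\partial_jg\,\partial_kg'\,dp=-\int v_j\big(\partial_j\partial_kg\,\partial_kg'+\partial_jg\,\partial_k^2g'-\partial_kV_p\,\partial_jg\,\partial_kg'\big)\,dp .$$

Sum over $\mathcal N$ and use Cauchy–Schwarz, the bound on its rows, and (6). The transposed term is the same with $g$ and $g'$ exchanged. This proves (3). ∎

### A.4 Attraction to the Leading Eigenspace

In this section and the next two, unmarked function norms and inner products are those of $L^2(p)$. Fix $t\le T$ and a function $f$, and put

$$g_\sigma=(Q_\sigma f)\circ\Theta_{t-\sigma},\qquad0\le\sigma\le t.$$

The chain rule gives $\partial_\sigma g_\sigma=-(L_{p_{t-\sigma}}Q_\sigma f)\circ\Theta_{t-\sigma}$. Equivalently,

$$\frac d{d\sigma}\langle g_\sigma,\chi\rangle=-\mathcal E_{t-\sigma}(g_\sigma,\chi)\quad\text{for all }\chi.\tag{14}$$

Let $X=\|Pg_\sigma\|$, $Y=\|P^\perp g_\sigma\|$ and $\lambda_*=(\lambda_m+\lambda_{m+1})/2$.

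**Lemma 6.** *Let $p\in\mathcal G$. Then $e^{2\lambda_*\sigma}(X^2-Y^2)$ is nondecreasing. If $X(0)>0$ and $Y(0)\le2\ell^3X(0)$, then $X$ stays positive and $Y^2\lesssim\varepsilon X^2$ for $\sigma\ge\tau$.*

*Proof.* Put $\theta_1=(4\delta\lambda_{m+1}/\gamma)^2\lesssim\varepsilon$, and let $\theta\in[\theta_1,1/\theta_1]$. By (2),

$$|(\mathcal E_{t-\sigma}-\mathcal E)(g,\theta Pg-P^\perp g)|\le\delta\max(\theta^{1/2},\theta^{-1/2})\big(\theta\mathcal E(Pg)+\mathcal E(P^\perp g)\big).$$

The prefactor is at most $\gamma/(4\lambda_{m+1})$. Hence (14) gives

$$\tfrac12(\theta X^2-Y^2)'\ge-(\lambda_m+\gamma/4)\,\theta X^2+(\lambda_{m+1}-\gamma/4)\,Y^2\ge-\lambda_*(\theta X^2-Y^2).\tag{15}$$

The choice $\theta=1$ gives monotonicity, and $\theta=8\ell^6$ gives $X>0$.

At a time when $\rho=Y^2/X^2$ lies in $[\theta_1,1/\theta_1]$, take $\theta$ equal to its current value in the first inequality of (15). This yields $\rho'\le-\gamma\rho$. Therefore $\rho(\sigma)\le\max(\theta_1,4\ell^6e^{-\gamma\sigma})$. ∎

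### A.5 Proof of Lemma 3

Put $w_t=u_t-u^q_t$, $I(t)=\|\nabla w_t\|_{p_t}^2$ and $\kappa(t)=\|L_{p_t}w_t\|_{p_t}$. By (8), $\partial_tw=-L_{p_t}w+\nabla u^q\cdot\nabla w$. Differentiating $I$ and integrating by parts gives

$$I'=-2\kappa^2+2\int\langle(\nabla^2u^q-\nabla^2w)\nabla w,\nabla w\rangle\,dp_t.\tag{16}$$

Fix $t\in[2\tau,T]$. We will bound $I(t)$ in terms of $\kappa(t)$.

*Step 1: only $m$ balls matter.* For $f\in L^2(p_t)$, let $\mathcal Tf$ be the family $(\partial_jQ_\sigma f)$ with $j\le d$ and $\sigma\in[\tau,2\tau]$. Give it the Hilbert norm

$$\|\mathcal Tf\|^2=\frac1\tau\int_\tau^{2\tau}\sum_j\|\partial_jQ_\sigma f\|^2_{p_{t-\sigma}}\,d\sigma=\frac1\tau\int_\tau^{2\tau}\mathcal E_{t-\sigma}(g_\sigma)\,d\sigma .$$

By (14), $\|\mathcal Tf\|\le\|g_\tau\|\le\|f\|_{p_t}$.

The condition $Pg_\tau=0$ defines a subspace of codimension at most $m$. On it, Lemma 6 gives $\|g_\tau\|\le e^{-\lambda_*\tau}\|f\|_{p_t}\le\zeta\|f\|_{p_t}$. Thus $\mathcal T=\mathcal T_0+\mathcal T_1$, where $\mathcal T_0$ has rank $k\le m$ and $\|\mathcal T_1\|\le\zeta$.

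Take an orthonormal basis of the range of $\mathcal T_0$, and let $G_j$ be the Gram matrix of its $j$-th components. Since $\sum_jG_j$ is the identity, stacking the matrices $G_j^{1/2}$ gives a $kd\times k$ matrix with orthonormal columns. By Cauchy–Binet, some $k\times k$ submatrix has squared determinant at least $(md)^{-m}$. Its singular values are at most one, so the least is at least $(md)^{-m/2}$. Hence there is a set $J_0$ of at most $m$ coordinates with

$$\|z\|\le(md)^{m/2}\,\|(z_j)_{j\in J_0}\|\quad\text{for all }z\in\mathrm{range}\,\mathcal T_0.\tag{17}$$

Let $J=\bigcup_{j\in J_0}N_j$ and $f=w_t^J-w_t^J(0)$. Lemma 1 gives $\max_i\|\partial_if\|_\infty\le1$, and so $\|f\|_\infty\le\pi d$. By (10), each component of $\mathcal Tf$ with $j\in J_0$ has norm at most $\zeta$. Then (17) gives

$$\|\mathcal Tf\|\le Cd^{m/2+1}\zeta\le C\varepsilon .$$

Since $|J|\lesssim1$, (5) and Lemma 1 give $\|w_t-w_t^J\|_\infty\lesssim\varepsilon$. As $\mathcal T$ annihilates constants,

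$$\|\mathcal Tw_t\|\lesssim\varepsilon.\tag{18}$$

*Step 2: a slowly decaying gradient persists.* Take $f=w_t$ and $z_\sigma=g_\sigma-g_0$. Then $\mathcal E_t(g_0)=I$ and $|\mathcal E_t(g_0,\chi)|\le\kappa\|\chi\|$. By (14) and (2),

$$\tfrac12(\|z\|^2)'\le-\mathcal E_{t-\sigma}(z)+\kappa\|z\|+4\delta\sqrt{I\,\mathcal E_{t-\sigma}(z)}\le-\tfrac12\mathcal E_{t-\sigma}(z)+\kappa\|z\|+8\delta^2I .$$

Integrating, and first bounding $\sup_{\sigma\le2\tau}\|z_\sigma\|$, we obtain

$$\int_0^{2\tau}\mathcal E_{t-\sigma}(z_\sigma)\,d\sigma\le16\tau^2\kappa^2+64\tau\delta^2I .$$

By (2), $I\le4\mathcal E_{t-\sigma}(g_\sigma)+4\mathcal E_{t-\sigma}(z_\sigma)$. Averaging over $[\tau,2\tau]$ and using (18) gives

$$I\le128\tau\kappa^2+\Gamma^C\varepsilon .$$

*Step 3: decay.* By Lemma 1, the integral in (16) is $\lesssim\sqrt\varepsilon\,I$ for $t\ge1$. Hence $I'\le-I/(100\tau)+\Gamma^C\varepsilon$ on $[2\tau,T]$. Since $I(2\tau)\le d$ and $T=100\tau^2$, we get $I(T)\lesssim\varepsilon$. ∎

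### A.6 Proof of Theorem 1

*Step 1: alignment at time $T$.* Put $\Psi=\Psi_p\circ\Theta_T^{-1}$, $\Phi=\Psi_q\circ(\Theta^q_T)^{-1}$ and $\varrho=\sqrt{p_T/q_T}$. Let $\Psi^\flat$ be the radial projection of $\Psi$ onto the ball of radius $\varepsilon^{-1/4}$. The moment bound, (2) and Lemma 3 give

$$\|\varrho\Psi^\flat-\varrho\Psi\|_{q_T}\le\ell^2\varepsilon^{1/4},\qquad\|\nabla(\varrho\Psi^\flat)\|^2_{q_T}\le\mathrm{tr}\,\Lambda_p+\Gamma^C\varepsilon^{1/4}.$$

The components of $\varrho\Psi$ are orthonormal in $L^2(q_T)$. Multiply $\varrho\Psi^\flat$ by the inverse square root of its Gram matrix and compose with $\Theta_T^q$. This gives an orthonormal system $Z$ in $L^2(q)$. Expanding $Z$ in eigenfunctions of $L_q$, and using (2) for $q$,

$$\mathrm{tr}\,\Lambda_q+\gamma\|P_q^\perp Z\|_q^2\le\|\nabla Z\|_q^2\le\mathrm{tr}\,\Lambda_p+\Gamma^C\varepsilon^{1/4},$$

where $P_q$ projects onto $E_q$.

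Exchanging $p$ and $q$ gives $\mathrm{tr}\,\Lambda_p\le\mathrm{tr}\,\Lambda_q+\Gamma^C\varepsilon^{1/4}$. Hence $\|P_q^\perp Z\|_q\lesssim\varepsilon^{1/8}$. So some orthogonal matrix $O$ satisfies $\|O\Phi-\varrho\Psi\|_{q_T}\lesssim\varepsilon^{1/8}$.

Apply the inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$ with $y=\varrho\Psi$, noting that $|y|\ge\varrho$. We obtain

$$\Big\|\frac{O\Phi}{|\Phi|}-\frac{\Psi}{|\Psi|}\Big\|_{p_T}\lesssim\varepsilon^{1/8}.\tag{19}$$

Let $\alpha$ be a unit vector and $f=\alpha\cdot O\Phi/|\Phi|$, so that $|f|\le1$. Hölder's inequality gives

$$1=\int(\alpha\cdot\Psi)^2\,dp_T\le\Big(\int\frac{(\alpha\cdot\Psi)^2}{|\Psi|}\,dp_T\Big)^{2/3}\ell^{4/3}.$$

With (19), this yields $\int f\,(\alpha\cdot\Psi)\,dp_T\ge1/(2\ell^2)$. Thus Lemma 6 applies to $f$ with $t=T$. In particular $Q_Tf\ne0$, so $\dim\mathcal F(V,q)=m$.

In the special case of the theorem, $\Theta^q_T$ is the identity, and we take $f=\alpha\cdot O\Phi$ instead. Since $1\le|\Phi|\le\ell$, the same lower bound holds, $|f|\le\ell$, and Lemma 6 again applies. These functions $Q_Tf$ span $E_q$. The remaining steps cover both cases.

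*Step 2: a first bound.* Rescale $f$ so that $F=Q_Tf$ has $\|F\|=1$. Put $G_t=(Q_{T-t}f)\circ\Theta_t$ and $z_t=P^\perp G_t$, so that $G_0=F$. For $t\le\tau+1$, Lemma 6 gives

$$\|G_t\|\le2e^{\lambda_*t},\qquad\|z_t\|^2\lesssim\varepsilon e^{2\lambda_*t}.$$

By (14) and (2),

$$\tfrac12(\|z_t\|^2)'=\mathcal E_t(G_t,z_t)\ge\tfrac12\mathcal E(z_t)-C\delta^2\|G_t\|^2 .$$

Therefore

$$\int_t^{t+1}\mathcal E(z_\sigma)\,d\sigma\lesssim\varepsilon e^{2\lambda_*t}\qquad(t\le\tau).\tag{20}$$

*Step 3: duality.* Let $\chi\perp E_p$ be smooth with $\|\chi\|=1$, and let $\chi_t=e^{-tL_p}\chi$. The spectral theorem gives

$$\|\chi_t\|+\bar t^{1/2}\|\nabla\chi_t\|+\bar t\,\|(1+L_p)\chi_t\|+\Big(\int_t^{t+1}\mathcal E(\chi_\sigma)\,d\sigma\Big)^{1/2}\le Ce^{-\lambda_{m+1}t}.$$

By (14),

$$\langle F,\chi\rangle=\langle G_\tau,\chi_\tau\rangle-\int_0^\tau(\mathcal E_t-\mathcal E)(z_t,\chi_t)\,dt-\int_0^\tau(\mathcal E_t-\mathcal E)(PG_t,\chi_t)\,dt .$$

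We bound the three terms in absolute value.

- The first is at most $Ce^{-\gamma\tau/2}=C\zeta$.
- The second is $\lesssim\varepsilon$, by (2), (20) and Cauchy–Schwarz on unit intervals.
- By (2) and (3), the last integrand is $\lesssim\min(\sqrt\varepsilon\,\bar t^{-1/2},\varepsilon/\bar t)$. Splitting the integral at $t=\varepsilon$ shows that it is $\lesssim\varepsilon$.

Hence $\|P^\perp F\|\lesssim\varepsilon$.

Finally, (6) and Lemma 5 give

$$\|L_pF\|^2\le C\int Q_1\big((Q_{T-1}f)^2\big)\,dp=C\|G_1\|^2\le C .$$

So $\|\nabla P^\perp F\|^2=\langle P^\perp F,L_pF\rangle\lesssim\varepsilon$. ∎

### A.7 Proof of Lemma 4

Put $\eta=\eta(p)+1/n$, and fix $V^*\in\mathcal M$ with $[V_p-V^*]\le\eta$. Let $J$ be any set with $|J|\le3rb$. By (5), $V_p-V^*$ is within $C\eta$ of a function that does not depend on $x_J$.

Let $\Pi_K$ average out the variables outside $K$ and then center in each variable of $K$. We use a bounded number of rounds, each on a fresh constant fraction of the sample. Every concentration bound below holds for all $(K,J)$ simultaneously, with total failure probability at most $1/n$, because there are at most $Cd^{3rb}$ such pairs.

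*Selection rule.* Let $\tilde V\in\mathcal M$ be the previous estimate, initially zero with the empty graph. Call $(K,J)$ admissible for $V'\in\mathcal M$ if $1\le|K|\le r$, $|J|\le3rb$, and $J$ contains $K$ and its neighbors in the graphs of both $V'$ and $\tilde V$.

Given estimates $\hat V_{K,J}$ and a norm, choose $V'$ to minimize, within $1/n$, the largest value of $\|V'_K-\hat V_{K,J}\|$ over its admissible pairs. Choosing from a countable dense subset makes this measurable.

Suppose that $\|V_K^*-\hat V_{K,J}\|\le a$ for all pairs admissible for $V^*$. For each $K$, the union of its neighborhoods in the three graphs is admissible for both $V'$ and $V^*$. Therefore $\max_K\|V_K'-V_K^*\|\le2a+1/n$.

From now on, $(K,J)$ is admissible for $V^*$.

*First round.* Up to $O(\eta)$, the function $-\log p_J$ equals $\sum_{K'\cap K\ne\emptyset}V^*_{K'}$ plus a function of $x_{J\setminus K}$. Thus $-\Pi_K\log p_J=V_K^*+O(\eta)$.

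By Bernstein's inequality, a histogram $\hat p_J$ with mesh of order $h_0=(\log(nd)/n)^{1/(3rb+2)}$ has uniform error at most $Ch_0$. Take $\hat V_{K,J}=-\Pi_K\log\hat p_J$ and select in the sup-norm. The resulting error is at most $C(\eta+h_0)$.

*Later rounds.* Let $\alpha=\max_K\|\tilde V_K-V_K^*\|_\infty$. Weight each observation by $\exp\sum_{K'\cap J\neq\emptyset}\tilde V_{K'}$, which is bounded above and below by constants. Let $\hat\nu$ be the normalized weighted empirical law of $x_K$, and let $\nu$ be its population version.

The weighted population law is proportional to $e^{Z+O(\eta)}\mu$. Here $Z=\sum_{K'\cap J\ne\emptyset}(\tilde V_{K'}-V^*_{K'})$, and under $\mu$ the vector $x_J$ is uniform and independent of the other variables. Hence

$$\nu=\text{const}+\mathbb E_\mu[Z\mid x_K]+O(\alpha^2+\eta).$$

The operator $\Pi_K$ removes the terms with $K'\not\supseteq K$. A nonzero term with $K'\supsetneq K$ has $K'\subseteq J$, so it integrates to zero. Therefore

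$$\tilde V_K-\Pi_K\nu=V_K^*+O(\alpha^2+\eta).$$

Let $\mathsf F_h$ be a smooth Fourier cutoff at frequency $1/h$, and set $\hat V_{K,J}=\mathsf F_h(\tilde V_K-\Pi_K\hat\nu)$.

For the bias, a dyadic frequency block of $V_K^*$ has sup-norm at most $C2^{-js}$. The operator $e^{t\Delta}$ multiplies this bound by $Ce^{-ct4^j}$ [4, Ch. 2]. So $(I-\mathsf F_h)V_K^*$ has sup-norm at most $Ch^s$ and weak norm at most $Ch^{s+1}$.

For the noise, let $0\le t\le1$ and $\rho=\max(h,\sqrt t)$. The kernel of $e^{t\Delta}\mathsf F_h\Pi_K$ has $L^1$ norm at most $C$ and sup-norm at most $C\rho^{-r}$. Apply Bernstein's inequality to the numerator and denominator of $\hat\nu$, on a net of polynomial size in $(x,t)$. Since $nh^r\ge\log(nd)$, this gives

$$\|e^{t\Delta}\mathsf F_h\Pi_K(\hat\nu-\nu)\|_\infty\le C\sqrt{\frac{\log(nd)}{n\rho^r}}.$$

Because $r\ge2$, the noise also has sup-norm at most $Ch^s$ and weak norm at most $Ch^{s+1}$.

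Selection in the sup-norm thus replaces $\alpha$ by at most $C(\alpha^2+\eta+h^s)$. After a bounded number of rounds, $\alpha\le C(\eta+h^s)$. One more round, with selection in the weak norm, gives error at most $C(\eta+h^{2s}+h^{s+1})$. Since $1/n\le h^{s+1}$, this proves the lemma. ∎

### A.8 Proof of Theorem 2

We may assume that the claimed bound is below one. On the event of Lemma 4, $p$ itself is a candidate in Step 2 of the algorithm. So $p$ and $q$ are both $\varepsilon$-near $\hat V$, with

$$\varepsilon=C(\eta(p)+h^{s+1})\ge n^{-1/2}.$$

Condition on the first half of the sample. By Theorem 1, $P$ maps $\mathcal F(\hat V,q)$ bijectively onto $E_p$. The loss does not depend on the basis chosen in Step 3, so we take $F=\Psi_p+z$, where

$$z\perp E_p,\qquad\|z\|_p\lesssim\varepsilon,\qquad\|\nabla z\|_p^2\lesssim\varepsilon .$$

The moment bound and Cauchy–Schwarz give $\mathbb E\|\hat G-I\|\lesssim n^{-1/2}+\varepsilon$.

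Lemma 5 gives $|\nabla\psi_j|^2\le Ce^{-L_p}\psi_j^2$, so $\|\nabla\psi_j\|_{L^4(p)}\le C\ell$. The entries of $\hat H-\Lambda_p$ have three kinds of terms.

- The centered averages of $\nabla\psi_j\cdot\nabla\psi_k$ have expected absolute value $\lesssim n^{-1/2}$.
- The averages of $\nabla z_j\cdot\nabla z_k$ have expected absolute value $\lesssim\varepsilon$.
- The variables $\xi=\nabla\psi_j\cdot\nabla z_k$ have mean zero and $L^{4/3}$ norm $\lesssim\sqrt\varepsilon$. For independent centered variables, $\mathbb E|\sum\xi_i|^{4/3}\le2\sum\mathbb E|\xi_i|^{4/3}$ [2]. Their averages therefore have expected absolute value $\lesssim n^{-1/4}\sqrt\varepsilon\le\varepsilon$.

Finally,

$$\mathrm{Loss}\le C\big(\|z\|_p+\|\hat G-I\|+\|\hat H-\Lambda_p\|\big).$$

Taking expectations and adding the failure probability $1/n$ completes the proof. ∎

### A.9 Proof of Theorem 3

*The base density.* Let $V^0=\beta_0\cos(mx_1)$ and $p^0\propto e^{-V^0}$. Consider first the operator in the variable $x_1$. Test functions that are constant near the bottom of each well show that $\lambda_m\to0$ as $\beta_0\to\infty$. Each well is symmetric and unimodal, so Muckenhoupt's criterion [3] bounds its Poincaré constant uniformly in $\beta_0$. Hence $\lambda_{m+1}$ stays bounded below.

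The other variables have gap one. For a large fixed $\beta_0$, the density $p^0$ therefore has a gap of at least $2\gamma>0$ after $\lambda_m$, and $E_{p^0}$ consists of functions of $x_1$. Fix a nonconstant eigenfunction $\psi\in E_{p^0}$.

We use densities $p_\omega\propto e^{-V^0-Z_\omega}$, indexed by sign vectors $\omega$. Each $Z_\omega$ will have mean zero in $x_2$ and $\|Z_\omega\|_\infty\le a$, with $a$ small.

Their eigenvalues differ from those of $p^0$ by a factor $1+O(a)$. Tensorization and bounded perturbation give a log-Sobolev constant independent of $d$, and hypercontractivity then bounds the fourth moments [3]. Thus $p_\omega\in\mathcal G$ for suitable $\ell$. Below, a subscript $\omega$ refers to $p_\omega$. All the corresponding $L^2$ norms are equivalent.

Test the eigenvalue equation of $\psi$ against $P_\omega^\perp\psi$, and change the measure from $p^0$ to $p_\omega$. The gap gives $\|P_\omega^\perp\psi\|_{H^1}\le Ca$. The same holds for each of the first $m$ eigenfunctions.

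*Separation.* Fix $\omega,\omega'$, and let $\theta$ be the supremum of $\|P_\omega^\perp f\|$ over unit vectors $f\in E_{\omega'}$. Put

$$Z=Z_\omega-Z_{\omega'},\qquad f=P_{\omega'}\psi,\qquad\chi=\psi'(x_1)\,\partial_1Z,\qquad\xi=\nabla Z\cdot\nabla f=L_\omega f-L_{\omega'}f .$$

Then $\|\xi-\chi\|\le Ca\|\nabla Z\|_\infty$. Since $\chi$ has mean zero in $x_2$, it is orthogonal to $E_{p^0}$ in $L^2(p^0)$, and so $\|P_\omega\chi\|\le Ca\|\chi\|$.

If $a\|\nabla Z\|_\infty\le c\|\chi\|$, it follows that

$$\tfrac12\|\chi\|_\omega^2\le\langle P_\omega^\perp\chi,\xi\rangle_\omega=\langle L_\omega\chi,P^\perp_\omega f\rangle_\omega-\langle\chi,P_\omega^\perp L_{\omega'}f\rangle_\omega\le C\theta\,\|(1+L_\omega)\chi\|_\omega.\tag{21}$$

No estimate can have loss below $c\theta$ for both densities.

Suppose there are $N$ signs, with $N$ large. The Varshamov–Gilbert lemma gives $2^{N/8}$ vectors that differ pairwise in at least $N/8$ places. The divergence between the laws of two $n$-samples is at most $Cna^2$. If $na^2\le cN$, Fano's inequality [17] bounds the minimax risk below by a constant times the least $\theta$ among these pairs. We apply this to two families, with $c_0$ a small constant.

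*First family.* Let $h_1=n^{-1/(2s+r)}$ and $a=c_0h_1^s$. Take $N\asymp h_1^{-r}$ disjoint cubes of side $h_1$, with centers $y_k$, inside a fixed cube of $\mathbb T^r$ on which $|\psi'|\ge c$. Let $\varphi\ne0$ be a product of mean-zero smooth bumps supported in $[-1/2,1/2]$, with $|\varphi|\le1$. Set

$$Z_\omega=a\sum_k\omega_k\,\varphi\big(((x_1,\dots,x_r)-y_k)/h_1\big).$$

For suitable $B$ we have $\eta(p_\omega)=0$. Also $na^2\le cN$. For separated pairs,

$$\|\chi\|\asymp\|\nabla Z\|_\infty\asymp a/h_1,\qquad\|(1+L_\omega)\chi\|\le Ca/h_1^3 .$$

So (21) gives $\theta\ge cah_1\asymp n^{-(s+1)/(2s+r)}$.

*Second family.* Suppose $\eta>0$. Let $k=\lceil\log_2n\rceil$ and $a=c_0\eta k^{-3}$. Let $\omega$ be a function from $\{\pm1\}^k$ to $\{\pm1\}$, so that $N=2^k\ge n$. Take an even smooth function $\varphi$ with values in $[0,1]$ that vanishes near zero and equals one outside $[-1,1]$. Set

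$$Z_\omega=a\cos x_1\,\sin2x_2\;\omega(\mathrm{sgn}\sin x_2,\dots,\mathrm{sgn}\sin x_{k+1})\prod_{j=2}^{k+1}\varphi(k\sin x_j).$$

This function is smooth and has mean zero in $x_2$. It satisfies $\eta(p_\omega)\le[Z_\omega]\le Cak^3\le\eta$.

In each sign cell, the product equals one on a constant fraction of the volume. For separated pairs, therefore,

$$\|\chi\|\ge ca,\qquad\|\nabla Z\|_\infty\le Cak^{3/2},\qquad\|(1+L_\omega)\chi\|\le Cak^3 .$$

Now (21) gives $\theta\ge cak^{-3}\asymp\eta/(\log n)^6$. The larger of the two lower bounds is at least half their sum. ∎

*Example (1).* Take $p^0$ as above, and let $\phi_j$ be the argument of the $j$-th cosine in (1). The triangular map $y_1=x_1$, $y_j=x_j+\eta\sin\phi_j$ sends $p$ to $p^0$. Its Jacobian is $I+O(\eta)$ in operator norm, by the row and column sum bound. It therefore changes eigenvalues and the log-Sobolev constant by a factor $1+O(\eta)$. So $p\in\mathcal G$ for small $\eta$, uniformly in $d$.

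The same row sums give $[V_p-V^0]\le C\eta$. The last statement of Theorem 1, with $q=p^0$ and $n\asymp1/\eta$, gives the bound stated in the introduction.
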